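# A Short Proof of the Efficiency Bounds for Partially Optimal Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*— Under partially optimal routing, users choose end-to-end paths selfishly while each provider minimizes the total latency inside its own subnetwork. For subnetworks with a single entry and a single exit point, Acemoglu, Johari, and Ozdaglar showed that the worst-case efficiency is the same as under selfish routing when latencies are affine or are polynomials of bounded degree. We prove both results by one short argument, which uses no structural property of a subnetwork's effective latency beyond its definition. For such subnetworks, and for any class $\mathcal L$ of continuous, nonnegative, nondecreasing latency functions, the argument shows that the optimal cost is at least $1-\beta(\mathcal L)$ times the equilibrium cost, where $\beta$ is the usual parameter for selfish routing. A two-link example shows that the bound is tight for the full affine and polynomial classes, and that no positive bound holds for the class of all convex latencies.**

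***Index Terms*— Partially optimal routing, traffic engineering, Wardrop equilibrium, price of anarchy.**

## I. Introduction

Traffic in a large communication network is steered at two levels. Users select the sequence of administrative domains that offers them the least delay, and the operator of each domain decides how to carry the traffic it receives. Acemoglu, Johari, and Ozdaglar [1] modeled this arrangement as *partially optimal routing* (POR); see also the monograph [2]. In their model each operator minimizes its own total latency, and users respond to the resulting average, called the *effective latency* of the domain.

The efficiency of purely selfish routing is well understood. Roughgarden and Tardos [3] showed that with affine latencies the optimal cost is at least $3/4$ of the equilibrium cost. Roughgarden [4] and Correa, Schulz, and Stier-Moses [5], [6] extended this to a bound of $1-\beta(\mathcal L)$ for a class $\mathcal L$ of latency functions. These results do not apply directly to partially optimal routing, because an effective latency need not belong to the class from which the link latencies are drawn.

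The main results of [1], Theorems 1 and 2 of that paper, overcome this obstacle for affine and for polynomial latencies, when each subnetwork has one entry and one exit point. Their proofs proceed by describing the effective latency. In the affine case it is shown to be concave, and a geometric argument then bounds the efficiency loss for concave latencies. In the polynomial case it is written as an infimum of polynomials, and a rescaling argument extends the selfish routing bound to such infima. We know of no earlier proof that departs from this route.

We show that these intermediate steps are unnecessary. Our proof writes the inequality defining $\beta$ in the form

$$(z-\beta x)\,l(x)\le z\,l(z).$$

The equilibrium latency $l(x)$ now appears only once. If its coefficient is not positive, there is nothing to prove. If the coefficient is positive, any upper bound on the equilibrium latency may be used, and the provider's optimization supplies one: the provider could have divided its traffic in the same proportions as the social optimum does. This gives the bound for subnetworks with single entry and exit points and any class of continuous, nonnegative, nondecreasing latencies.

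Several ingredients come from earlier work. The method of combining the equilibrium condition with a link-by-link inequality, and the parameter $\beta$, are due to Correa et al. [5], [6]; it is an instance of what is now called a smoothness argument [7]. The normalization of subnetwork flows appears in the proof of Lemma 3 of [1], and the proof of Lemma 4 there also fixes a minimizer at the comparison flow. The tight example is that of Pigou [8], as generalized in [4]. Our contribution is the sign argument just described, applied directly to the original links. Every step needed for the bounds and their tightness is proved below.

Section II sets out the model. Section III proves the efficiency bound. Section IV establishes tightness and deduces the two theorems of [1]. Section V concludes.

## II. Preliminaries: Flows, Subnetworks, and Equilibria

Let $G=(V,A)$ be a finite directed network, with parallel links allowed. Each source-destination pair $i$ in a finite set $W$ has a demand $r_i\ge0$ and a nonempty set $P_i$ of available paths. Paths are regarded as sets of links, and $P$ is the disjoint union of the $P_i$.

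Each link $j$ carries a *latency function* $l_j:[0,\infty)\to[0,\infty)$. Throughout, this term means a continuous, nondecreasing function. The model of [1] requires strictly increasing functions, so our bounds apply to it, and our examples can be chosen within it.

### A. Socially Optimal Routing

A *feasible flow* is given by path flows $y_p\ge0$ with $\sum_{p\in P_i}y_p=r_i$ for every $i$. Its link flows are $z_j=\sum_{p\ni j}y_p$, and its cost is

$$C(\mathbf z)=\sum_{j\in A}z_j\,l_j(z_j).$$

We write $C^{SO}$ for the minimum cost of a feasible flow.

### B. Partially Optimal Routing

The providers own disjoint sets of links, called *subnetworks*. We regard each remaining link as a subnetwork of its own, so that the subnetworks $A_1,\dots,A_K$ partition $A$.

Each subnetwork has a *single entry and exit point*. This means that there are nodes $s_k,t_k$ and a nonempty set $Q_k$ of paths from $s_k$ to $t_k$ within $A_k$ such that, for each $p\in P$, the set $p\cap A_k$ is either empty or a member of $Q_k$. In the second case we write $k\in p$. The *load* that a feasible flow places on subnetwork $k$ is $\sum_{p:\,k\in p}y_p$.

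A *split* of subnetwork $k$ is the vector $\mathbf u=(u_j)_{j\in A_k}$ of link flows obtained by distributing one unit of traffic over $Q_k$. Let $U_k$ be the compact set of all splits. The ways of carrying a load $X$ across the subnetwork are exactly the vectors $X\mathbf u$ with $\mathbf u\in U_k$. In particular, a feasible flow $\mathbf z$ with load $Z_k$ satisfies

$$z_j=Z_k u_j\quad\text{for all } j\in A_k,\qquad\text{for some }\mathbf u\in U_k. \tag{1}$$

The *effective latency* of subnetwork $k$ is

$$\lambda_k(X)=\min_{\mathbf u\in U_k}\ \sum_{j\in A_k}u_j\,l_j(Xu_j),\qquad X\ge0. \tag{2}$$

For $X>0$ this is the provider's minimum total latency divided by $X$. Since $U_k$ is compact, $\lambda_k$ is continuous, so $\lambda_k(0)$ is its limit as $X\downarrow0$. Thus (2) agrees with the definition in [1]. For a subnetwork consisting of the single link $j$, we have $\lambda_k=l_j$.

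A *POR equilibrium* is a Wardrop equilibrium for the effective latencies. That is, it is a feasible flow, with loads $X_k$, in which pair $i$ uses only paths that minimize $\sum_{k\in p}\lambda_k(X_k)$ over $p\in P_i$. Only the loads of this flow matter, since each provider carries its load optimally. The cost of the equilibrium is

$$C^{POR}=\sum_k X_k\,\lambda_k(X_k).$$

Equilibria exist because the $\lambda_k$ are continuous and nondecreasing [9], and our bounds hold for all of them.

If the effective latencies are held fixed at the values $\lambda_k(X_k)$, the equilibrium sends all traffic along shortest paths, so no other feasible flow is cheaper. This is the standard variational inequality [10]: the loads $Z_k$ of any feasible flow satisfy

$$C^{POR}\le\sum_k Z_k\,\lambda_k(X_k). \tag{3}$$

### C. The Parameter $\beta$

For a class $\mathcal L$ of latency functions, define as in [5]

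$$\beta(\mathcal L)=\sup\left\{\frac{z\,\big(l(x)-l(z)\big)}{x\,l(x)}\ :\ l\in\mathcal L,\ \ x\,l(x)>0,\ \ z\ge0\right\}, \tag{4}$$

with the value $0$ if the set is empty. The quotient is zero at $z=x$ and nonpositive for $z>x$. Hence only $0\le z\le x$ matters, and $0\le\beta(\mathcal L)\le1$. For every $l\in\mathcal L$,

$$\big(z-\beta(\mathcal L)\,x\big)\,l(x)\le z\,l(z)\qquad\text{for all }x,z\ge0. \tag{5}$$

When $x\,l(x)>0$, this is (4) rearranged. When $l(x)=0$ it is trivial, and when $x=0$ it follows from $l(0)\le l(z)$.

## III. Efficiency of Partially Optimal Routing

The following theorem contains both efficiency bounds of [1].

**Theorem 1** *Let $\mathcal L$ be any class of latency functions. If $l_j\in\mathcal L$ for all $j\in A$, and every subnetwork has a single entry and exit point, then every POR equilibrium satisfies*

$$C^{SO}\ge\big(1-\beta(\mathcal L)\big)\,C^{POR}.$$

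*Proof:* Write $\beta=\beta(\mathcal L)$. Let $X_k$ be the equilibrium loads, and let $\mathbf z$ be a social optimum, with loads $Z_k$. We claim that for each $k$,

$$(Z_k-\beta X_k)\,\lambda_k(X_k)\le\sum_{j\in A_k}z_j\,l_j(z_j). \tag{6}$$

If $Z_k\le\beta X_k$, the left-hand side is nonpositive and (6) holds. Otherwise, take the split $\mathbf u$ from (1). Using (2), and then (5) with $x=X_ku_j$ and $z=Z_ku_j=z_j$, we obtain

$$(Z_k-\beta X_k)\,\lambda_k(X_k)\ \le\ \sum_{j\in A_k}(Z_ku_j-\beta X_ku_j)\,l_j(X_ku_j)\ \le\ \sum_{j\in A_k}z_j\,l_j(z_j).$$

This proves (6). By (3) and the sum of (6) over $k$,

$$(1-\beta)\,C^{POR}\le\sum_k(Z_k-\beta X_k)\,\lambda_k(X_k)\le C(\mathbf z)=C^{SO}.\qquad\blacksquare$$

If every subnetwork is a single link, this is the proof of Correa et al. for selfish routing. Traffic engineering adds only the sign distinction and one use of (2). Since (5) is applied only to the original link latencies, we never need to find a class containing the $\lambda_k$, and $\mathcal L$ need not be closed under any operation. Lemmas 2–5 of [1] and the reduction in its Proposition 2 therefore play no role.

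## IV. Tightness and Specific Latency Classes

We call a bound *tight* for a class if it equals the infimum of $C^{SO}/C^{POR}$ over all instances with latencies in that class and all their equilibria with $C^{POR}>0$. The next proposition is the usual two-link construction [4], [8], perturbed so that constant latencies are not needed.

**Proposition 1** *Suppose that $\mathcal L$ contains a nonzero function, and that $c+\varepsilon l\in\mathcal L$ whenever $l\in\mathcal L$ and $c,\varepsilon>0$. Then the bound of Theorem 1 is tight for $\mathcal L$.*

*Proof:* Fix $l\in\mathcal L$, $\varepsilon>0$, and $0\le z\le x$ with $x\,l(x)>0$. Route a demand $x$ over two parallel links, each its own subnetwork, with latency functions $l(\cdot)$ and $l(x)+\varepsilon l(\cdot)$. Sending all traffic on the first link is an equilibrium, with cost $x\,l(x)$. The flow $(z,x-z)$ costs at most $z\,l(z)+(x-z)\,l(x)+\varepsilon\,x\,l(x)$. Hence

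$$\frac{C^{SO}}{C^{POR}}\le1-\frac{z\,\big(l(x)-l(z)\big)}{x\,l(x)}+\varepsilon .$$

The infimum of the right-hand side over $l,x,z,\varepsilon$ is $1-\beta(\mathcal L)$. ∎

We now recover the results of [1]. Parts (a) and (b) below are Theorem 1 of that paper, and part (c) is its Theorem 2.

**Theorem 2 (Acemoglu–Johari–Ozdaglar [1])** *Suppose that every subnetwork has a single entry and exit point.*

*(a) Over instances with convex latency functions, the infimum of $C^{SO}/C^{POR}$ is $0$.*

*(b) If all latency functions are affine, then $C^{SO}\ge\frac34\,C^{POR}$. This bound is tight.*

*(c) Let $d\ge1$, and let $\mathcal L_d$ be any class of latency functions that are polynomials of degree $d$, with coefficients of either sign. If all $l_j\in\mathcal L_d$, then $C^{SO}\ge(1-\beta(\mathcal L_d))\,C^{POR}$. This bound is tight when $\mathcal L_d$ consists of all such functions, or of all those with nonnegative coefficients. In the latter case $\beta(\mathcal L_d)=d\,(d+1)^{-(d+1)/d}$.*

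*These statements also hold if latency functions must be strictly increasing, and "degree $d$" may be read as either exactly $d$ or at most $d$.*

*Proof:* The map $l\mapsto c+\varepsilon l$ preserves convexity, degree, strict monotonicity, and nonnegativity of coefficients. Theorem 1 and Proposition 1 therefore give each bound and its tightness in terms of $\beta$, and it remains to evaluate $\beta$.

Let $l$ have nonnegative coefficients and degree at most $d$, and put $z=tx$ with $0\le t\le1$. Then $l(z)\ge t^d\,l(x)$, so the quotient in (4) is at most $t(1-t^d)$, with equality for $l(x)=x^d$. The maximum of $t(1-t^d)$ is attained at $t=(d+1)^{-1/d}$ and equals $d\,(d+1)^{-(d+1)/d}$. This completes (c).

An affine latency function has nonnegative coefficients, so the case $d=1$ gives $\beta=1/4$ and proves (b). Finally, every $x^d$ is convex, and $d\,(d+1)^{-(d+1)/d}\to1$ as $d\to\infty$. The convex class thus has $\beta=1$, which proves (a). ∎

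Two comments on part (c) are in order. First, the hypothesis in [1] is that the polynomials take nonnegative values, which is weaker than having nonnegative coefficients. For example, the latency function $l(x)=(x-1)^3+1$ gives the quotient $57/112>3\cdot4^{-4/3}$ in (4), at $x=4$ and $z=3$. An argument based only on $l(tx)\ge t^d\,l(x)$ would miss such functions, whereas Theorem 1 covers them.

Second, the tightness assertion in [1] must be understood as referring to a full class, as above, since it fails for some subclasses. For the class of functions $ax$ with $a>0$, we have $\beta=1/4$. Yet the effective latencies (2) are then linear, and with linear latencies selfish routing incurs no loss [3].

## V. Concluding Remarks

For subnetworks with a single entry and exit point, the efficiency of partially optimal routing follows from three inequalities. Users choose shortest paths, which gives (3). Each provider does at least as well as it would with the split of the social optimum, by (2). Each link satisfies (5).

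The assumption on entry and exit points is what makes the load of a subnetwork a single number, so that a split used at one load is available at every other. It cannot simply be dropped: Example 2 of [1] has several exit points, linear latencies, and efficiency arbitrarily close to zero. We do not address which subnetworks with several entry or exit points admit a positive bound.
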